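# A Short Proof of the NP-Completeness of Edge-Induced Vertex-Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samer and Szeider showed that it is NP-complete to decide whether a graph has a vertex-cut that can be covered by $k$ edges, both with and without prescribed terminals. We prove both statements by one direct reduction from satisfiability, which uses only the literal-clause graph with duplicated literals and two sets of terminals. The same reduction gives the NP-completeness of the matching vertex-cutset problem.

## 1 Introduction

A classical measure of the reliability of a network is the number of stations, or the number of lines, that must fail before it falls apart. Both numbers can be computed in polynomial time. Suppose instead that an attack on a line can also disable the stations at its ends. The network is then separated by vertices, but the cost is counted in edges. Samer and Szeider [5] introduced such *edge-induced vertex-cuts* in connection with hypertree decompositions. Their main complexity result is that deciding the existence of such a cut of size at most $k$ is NP-complete for ordinary graphs, whether or not the two vertices to be separated are prescribed [5, Theorems 3 and 4].

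We know of two routes to this result. The original one starts from 3SAT. It uses a gadget on three vertices for each variable, a gadget on five vertices for each clause, and an exchange argument that moves the edges of a cut into the gadgets. A second construction then handles the case without prescribed vertices.

The other route comes from work of Li, Wang, Liu, and Gao [3] on cuts formed by matchings. They attach a large independent set to each side of a bipartite graph, so that small cuts correspond to small edge dominating sets. This step is short and adapts to edge-induced vertex-cuts. However, it takes its hardness from the theorem of Yannakakis and Gavril [6] on edge domination in bipartite graphs, which needs its own reduction from satisfiability.

Our proof assumes only the NP-completeness of SAT. It needs no clause gadget, no exchange argument, and no intermediate problem. The idea is to let the edges of the cut be the witnesses of satisfaction. A cut has to remove all clauses and, for each variable, all copies of one of its two literals. These copies use up the whole budget. Hence a clause can be removed only by an edge that joins it to a true literal.

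Several ingredients are borrowed. The literal-clause graph is standard. Forcing a vertex into the cut by joining it to both terminals, using a tight budget, and replacing each terminal by $k+1$ twins all go back to [5]. A similar pair of independent sets appears in [3]. Our contribution is the encoding of variables and clauses inside this frame.

Section 2 fixes the terminology. Section 3 contains the proof, followed by a note on the parameterized result of [5] for hypergraphs. Section 4 applies the reduction to matchings, and Section 5 concludes.

## 2 Preliminaries

A *hypergraph* $H=(V,E)$ consists of a finite set $V$ of vertices and a set $E$ of non-empty subsets of $V$, called edges. It is a *graph* if all edges have two elements. Two distinct vertices are *adjacent* if some edge contains both, and a set of pairwise non-adjacent vertices is *independent*. For $X\subseteq V$, we obtain $H-X$ by deleting the vertices of $X$ from $V$ and from all edges. The vertices outside $X$ are said to *survive*.

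**Definition 1 (Edge-Induced Vertex-Cut [5]).** *Let $s,t\in V$ be distinct. A set $X\subseteq V\setminus\{s,t\}$ is an $s$-$t$-vertex-cut if no path joins $s$ and $t$ in $H-X$. A set $D\subseteq E$ is an $s$-$t$-edge-induced vertex-cut if $\bigcup D$ contains an $s$-$t$-vertex-cut. It is an edge-induced vertex-cut if this holds for some pair $s,t$. Its size is $|D|$.*

An edge contains at most one vertex of an independent set. This gives the only counting fact that we need.

**Observation 1.** *Let $D$ be a set of at most $k$ edges and let $I\subseteq\bigcup D$ be independent. Then $|I|\le k$, and if $|I|=k$, every edge of $D$ contains a vertex of $I$.*

SAT is the problem of deciding whether a given set of clauses, that is, disjunctions of literals, has a satisfying truth assignment. It is NP-complete [1].

## 3 The Complexity of Edge-Induced Vertex-Cuts

We now state the theorem of Samer and Szeider and prove both of its parts at once.

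**Theorem 1.** *The following two problems are NP-complete.*

1. *Given a graph $G$, distinct vertices $s$ and $t$, and a positive integer $k$, does $G$ have an $s$-$t$-edge-induced vertex-cut of size at most $k$?*
2. *Given a graph $G$ and a positive integer $k$, does $G$ have an edge-induced vertex-cut of size at most $k$?*

*Proof.* Both problems belong to NP, with the edges and the vertex-cut they cover as a certificate. For hardness, let $F=\{C_1,\dots,C_m\}$ be an instance of SAT on $n$ variables, where $m,n\ge1$, and put $k=mn$.

The vertices of $G$ are the clauses $C_1,\dots,C_m$, *copies* $\ell^1,\dots,\ell^m$ of each of the $2n$ literals $\ell$, and two disjoint sets $S$ and $T$ of $k+1$ *terminals* each. The edges join

- (a) every copy of $x$ to every copy of $\neg x$, for each variable $x$;
- (b) every clause to all copies of its literals;
- (c) every vertex of $S$ to all clauses and all copies of unnegated literals, and every vertex of $T$ to all clauses and all copies of negated literals.

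The graph can be built in polynomial time. Fix $s\in S$ and $t\in T$. We show that a satisfying assignment yields an $s$-$t$-edge-induced vertex-cut of size at most $k$, and that *any* edge-induced vertex-cut of size at most $k$ yields a satisfying assignment. This proves both parts.

For the *first* implication, take a satisfying assignment. For each of the $k$ copies $\ell^j$ of true literals, select one edge at $\ell^j$: the edge $\{\ell^j,C_j\}$ if $\ell\in C_j$, and any edge otherwise. The selected edges cover the set $X$ consisting of all clauses and all copies of true literals. In $G-X$ only edges of type (c) remain, and no surviving vertex has neighbors in both $S$ and $T$. So $X$ is an $s$-$t$-vertex-cut.

For the *second* implication, let $D$ be a set of at most $k$ edges, and let $X\subseteq\bigcup D$ be such that $G-X$ is disconnected. By Observation 1, some vertex of $S$ and some vertex of $T$ survive. Hence every surviving clause or copy is adjacent to a surviving terminal. If a clause survived, or both ends of an edge of type (a) survived, they would link all surviving terminals, and $G-X$ would be connected. So $X$ contains all clauses and, for each variable $x$, all copies of $x$ or all copies of $\neg x$.

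For each variable, choose one literal whose copies all lie in $X$, and make it true. The copies of the true literals form an independent subset of $\bigcup D$ of size $mn=k$. By Observation 1, every edge of $D$ contains one of them. Each clause lies on an edge of $D$, so it is adjacent to a copy of a true literal. By (b), it is satisfied. □

*Example 1.* Let $C_1=\{x,\neg y\}$ and $C_2=\{y\}$, so that $k=4$. Making $x$ and $y$ true selects $\{x^1,C_1\}$ and $\{y^2,C_2\}$, together with one edge at $x^2$ and one at $y^1$. Once $C_1,C_2,x^1,x^2,y^1,y^2$ are deleted, the vertices of $S$ are isolated.

Graphs are hypergraphs, and the same certificate works for hypergraphs. Both problems are therefore NP-complete for hypergraphs as well.

### 3.1 Parameterized Complexity in Hypergraphs

The reduction above gives no hardness for the parameter $k$. Indeed, Marx, O'Sullivan, and Razgon [4] showed that the $s$-$t$ problem is fixed-parameter tractable on graphs. For hypergraphs, both problems are W[2]-hard [5, Theorems 5 and 6]. We include the argument for completeness. The construction is essentially that of [5], arranged to serve both problems.

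**Theorem 2.** *For hypergraphs, both problems of Theorem 1 are W[2]-hard with parameter $k$.*

*Proof.* SET COVER asks whether at most $k$ members of a family $\mathcal F$ of non-empty finite sets cover $U=\bigcup\mathcal F$. It is W[2]-complete with parameter $k$ [2]. Take a set $Z$ of $k+1\ge2$ new vertices, and fix distinct $s,t\in Z$. Let $H$ have vertex set $U\cup Z$, and let its edges be the members of $\mathcal F$ and all pairs $\{z,u\}$ with $z\in Z$ and $u\in U$.

Since $U$ is an $s$-$t$-vertex-cut, every set cover is an $s$-$t$-edge-induced vertex-cut. Conversely, let $|D|\le k$, and let $X\subseteq\bigcup D$ be such that $H-X$ is disconnected. By Observation 1, a vertex of $Z$ survives. If a vertex of $U$ also survived, $H-X$ would be connected. Hence $U\subseteq\bigcup D$. Replacing each pair $\{z,u\}$ in $D$ by a member of $\mathcal F$ containing $u$ gives a set cover of size at most $k$. □

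## 4 An Application to Matching Vertex-Cutsets

A matching $M$ in a connected graph $G$ is a *matching vertex-cutset* if $G-\bigcup M$ is disconnected or consists of a single vertex [3]. Our construction gives the hardness theorem of Li et al. [3, Theorem 3.4] without passing through edge domination.

**Corollary 1.** *It is NP-complete to decide, given a connected graph and a positive integer $k$, whether the graph has a matching vertex-cutset of size at most $k$.*

*Proof.* The matching is a certificate of membership in NP. For hardness, take $G$ and $k$ from the proof of Theorem 1. This graph is connected by (c).

Given a satisfying assignment, match each clause $C_j$ to $\ell^j$ for one true literal $\ell\in C_j$. Match the remaining copies of true literals to distinct adjacent terminals other than $s$ and $t$. This is possible because $S\setminus\{s\}$ and $T\setminus\{t\}$ have $k$ vertices each. The resulting $k$ edges avoid $s$ and $t$, and they cover all clauses and all copies of true literals. So deleting their ends separates $s$ from $t$.

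Conversely, deleting the ends of at most $k$ edges leaves a vertex of $S$ and a vertex of $T$, so more than one vertex remains. A matching vertex-cutset of size at most $k$ is therefore an edge-induced vertex-cut, and $F$ is satisfiable. □

*Remark 1.* The statement in [3] excludes the graphs $K_{2r}$ and $K_{r,r}$ as inputs. Our graph is neither of these, since $s$ and $t$ are non-adjacent and $s,x^1,(\neg x)^1,t,C_1$ is a cycle of length five for any variable $x$.

## 5 Conclusion

One reduction from SAT shows that the edge-induced vertex-cut problem is NP-complete for graphs, with or without prescribed terminals. It also covers the variant in which the edges form a matching and all their ends are deleted. In each case the deleted literals form an independent set as large as the budget, so every edge that removes a clause exhibits a true literal of that clause.
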